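\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\ellnorm}[2]{\lVert #1\rVert_{\ell_{#2}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algo}{Algorithm}

\title{Differentially Private Set Union: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In differentially private set union, every user holds a set of items, and the goal is to publish a large part of the union. Gopi, Gulhane, Kulkarni, Shen, Shokouhi and Yekhanin proved that every \emph{contractive} update policy gives a private algorithm for this problem, and supplied such policies for Laplace and Gaussian noise. We give a short, self-contained proof of their theorem, for the same class of policies and with the same noise and thresholds. One inequality gives both directions of the privacy guarantee for both kinds of noise, without a conditioning lemma or a composition theorem. We also simplify the analysis of their two original policies. A comparison of two cost functions replaces the continuous-time argument for $\ell_1$-descent, and one identity replaces the plane geometry for $\ell_2$-descent.
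\end{abstract}

\section{Introduction}

Before a language model can be trained on private text, one has to choose its vocabulary, and the vocabulary itself may expose a user who wrote a rare word. The same difficulty arises in publishing search queries~\cite{KKMN09} or the keys of a database query~\cite{Wilson20}. Differential privacy (DP) limits what such a release can reveal about any one user.

\begin{definition}[Differential Privacy \cite{DMNS06,DR14}]\label{def:dp}
Two databases are \emph{neighbors} if one is the other with a single user added. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
$\Pr[\mathcal A(D)\in\cS]\le e^\eps\Pr[\mathcal A(D')\in\cS]+\delta$
for every ordered pair of neighbors $(D,D')$ and every set $\cS$ of outputs.
\end{definition}

\begin{problem}[Differentially Private Set Union \cite{Gopi21}]
User $i$ holds a finite subset $W_i$ of a possibly infinite universe $U$. Subject to $(\eps,\delta)$-DP, output as large a subset of $\cup_iW_i$ as possible.
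\end{problem}

Gopi \emph{et al.}~\cite{Gopi21} let the users update a weighted histogram one after another according to a \emph{policy}, and then release the items whose noisy weights exceed a threshold. Their main theorem says that this is private whenever the policy is contractive. The resulting algorithms are called \textsc{Policy Laplace} and \textsc{Policy Gaussian}. Our contributions are the following.
\begin{itemize}
\item We prove this theorem (Theorem~\ref{thm:main}) by one short argument that covers both algorithms, and both symmetric and general policies.
\item We prove, in a few lines each, that $\ell_1$-descent is $\ell_1$-contractive and that $\ell_2$-descent is $\ell_2$-contractive (Theorem~\ref{thm:policies}). This completes the privacy proofs of the two concrete algorithms.
\end{itemize}

\subsection{Baseline proofs}

We use the numbering of the journal version of~\cite{Gopi21}. The proof there starts with a short induction that bounds the sensitivity of the histogram. It then separates the items held only by the added user from the others, and uses the threshold to hide the former. We keep this plan and this induction. Most of the length of that proof lies in three further arguments, all of which we replace.
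\begin{enumerate}
\item The output is conditioned on containing no new item. A lemma, with a separate calculation for each direction and a case split in one of them, then removes the conditioning (Lemma~2.1 and Claims~4.1 and~5.1 there).
\item $\ell_1$-descent is analyzed by letting mass flow in continuous time and comparing derivatives, with extra cases for a user who does not spend the whole budget (Lemma~4.1 there).
\item $\ell_2$-descent is reduced to a statement about triangles, which is proved in three cases (Lemmas~5.1 and~5.2 there).
\end{enumerate}

\textbf{Related Work:} The shortest later treatment of the first step that we know is by Chen \emph{et al.}~\cite[Theorem~3.3]{Chen25}, for Gaussian noise. They extend the noisy histogram to the whole universe, regard the output set as a second release, and invoke the composition theorem. We borrow their notation $h(t)$ for a bound on the weights of $t$ new items, but we need neither the extension nor composition. Ganev \emph{et al.}~\cite[Appendix~B.2]{Ganev26} start from the conditioning argument of~\cite{Gopi21} and account for \textsc{Policy Gaussian} as a composition of a Gaussian and a Bernoulli mechanism. For related thresholding mechanisms, see the exact analysis in~\cite{Wilkins22} and the general framework in~\cite{Rogers23}.

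The journal version of~\cite{Gopi21} also claims, in Proposition~5.1, that a third policy is contractive, namely $\ell_1$-descent with an $\ell_2$ budget. Kulkarni~\cite[Appendix~B]{Kulkarni26} showed that this claim is false. The main theorem therefore does not apply to that policy, and we make no privacy claim for it (see Appendix~\ref{app:scope}).

\subsection{Our techniques}

We first recall the framework of~\cite{Gopi21}. A \emph{histogram} is a vector $H\in\R^U$.

\begin{definition}[Update policy]
An update policy $\phi$ takes a histogram $H$ and a set $W$ of items, and returns a histogram $\phi(H,W)$ that agrees with $H$ outside $W$. It is \emph{symmetric} if any two items of $W$ with equal weights in $H$ have equal weights in $\phi(H,W)$.
\end{definition}

\begin{algo}[Set union with policy $\phi$, contribution bound $\Delta_0$ and threshold $\rho$]\label{alg:meta}\leavevmode
\begin{enumerate}
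\item Order the users by a random collision-free hash of their ids.
\item Each user $i$ independently keeps a random subset $W_i'\subseteq W_i$ of size $\min\{|W_i|,\Delta_0\}$.
\item Start from $H=0$. For each user $i$ in order, set $H\leftarrow\phi(H,W_i')$.
\item Draw i.i.d.\ noise $Z_u$ and output $S=\{u\in\cup_iW_i' : H[u]+Z_u>\rho\}$.\footnote{The candidates for release are the kept items, that is, the entries stored in the histogram. The pseudocode of~\cite{Gopi21} writes $\cup_iW_i$ here, but the proofs there need a user to add at most $\Delta_0$ candidates. See Appendix~\ref{app:scope}.}
\end{enumerate}
\end{algo}

\begin{definition}[$\ell_p$-contractive update policy]\label{def:contractive}
A policy $\phi$ is $\ell_p$-contractive if there is a set $\cI$ of pairs of histograms, each pair at $\ell_p$-distance at most $1$, such that for every $W$:
\begin{enumerate}
\item[(1)] if $(H_1,H_2)\in\cI$, then $(\phi(H_1,W),\phi(H_2,W))\in\cI$;
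\item[(2)] $(\phi(H,W),H)\in\cI$ for every $H$.
\end{enumerate}
\end{definition}

We say that the histogram has \emph{$\ell_p$-sensitivity at most $1$} if, for every fixed hash and fixed sets $W_i'$, neighboring databases give final histograms at $\ell_p$-distance at most $1$. Let $\Phi$ be the standard normal distribution function, and put
\[
\delta_{\mathrm G}(\eps,\sigma)=\Phi\Big(\frac1{2\sigma}-\eps\sigma\Big)-e^\eps\,\Phi\Big(-\frac1{2\sigma}-\eps\sigma\Big).
\]
The next statement contains Theorems~1.1, 4.1 and~5.1 of~\cite{Gopi21}, as well as Theorems~A.1 and~A.2, which are the formal version of Theorem~1.2 there.

\begin{theorem}[Contractivity implies DP \cite{Gopi21}]\label{thm:main}
Let $\eps>0$ and $0<\delta<1$. Put $h_p(t)=t^{-1/p}$ if $\phi$ is symmetric, and $h_p(t)=1$ otherwise.
\begin{enumerate}
\item[(a)] If $\phi$ is $\ell_p$-contractive, then the histogram has $\ell_p$-sensitivity at most $1$.
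\item[(b)] (\textsc{Policy Laplace}) If the histogram has $\ell_1$-sensitivity at most $1$, then Algorithm~\ref{alg:meta} with noise $\Lap(0,1/\eps)$ is $(\eps,\delta)$-DP whenever
\[
\rho\ge\max_{1\le t\le\Delta_0}\Big(h_1(t)+\frac1\eps\log\frac1{2\big(1-(1-\delta)^{1/t}\big)}\Big).
\]
\item[(c)] (\textsc{Policy Gaussian}) If the histogram has $\ell_2$-sensitivity at most $1$, then Algorithm~\ref{alg:meta} with noise $\cN(0,\sigma^2)$ is $(\eps,\delta)$-DP whenever
\[
\delta_{\mathrm G}(\eps,\sigma)\le\frac\delta2
\quad\text{and}\quad
\rho\ge\max_{1\le t\le\Delta_0}\Big(h_2(t)+\sigma\,\Phi^{-1}\big((1-\delta/2)^{1/t}\big)\Big).
\]
\end{enumerate}
\end{theorem}

The two descent policies, defined in Sections~\ref{sec:l1} and~\ref{sec:l2}, spend a unit budget on moving a user's items toward a cutoff weight $\Gamma$.

\begin{theorem}[The descent policies \cite{Gopi21}]\label{thm:policies}
For every $\Gamma$, $\ell_1$-descent is symmetric and $\ell_1$-contractive, and $\ell_2$-descent is symmetric and $\ell_2$-contractive.
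\end{theorem}

To prove Theorem~\ref{thm:main}, we rearrange the inequality of Definition~\ref{def:dp} as
\begin{equation}\label{eq:test}
\Pr[\mathcal A(D)\notin\cS]+e^\eps\Pr[\mathcal A(D')\in\cS]\ \ge\ 1-\delta .
\end{equation}
This is the hypothesis-testing form of DP~\cite{WZ10,KOV15}. Both probabilities now have a positive sign, so we may simply discard every outcome in which a new item receives large noise. That noise is independent of the noise on the other items. Hence the cost is one common factor, whichever of $D$ and $D'$ has the added user.

For Theorem~\ref{thm:policies}, we describe each policy by a single number. In $\ell_1$-descent it is the amount by which a user can afford to raise their items, and a larger histogram can afford a larger amount. In $\ell_2$-descent it is the distance to the cutoff, since the direction to the cutoff does not change.

\section{Preliminaries}

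We write $x_+=\max\{x,0\}$, and we compare vectors coordinatewise.

\begin{definition}\label{def:mask}
A noise distribution is \emph{$(\eps,\delta_0)$-private for $\ell_p$} if the following holds for a vector $Z$ of $k$ independent samples, for every $k$. Whenever $x,y\in\R^k$ satisfy $\ellnorm{x-y}{p}\le1$ and $B\subseteq\R^k$ is measurable,
\[
\Pr[x+Z\notin B]+e^\eps\Pr[y+Z\in B]\ \ge\ 1-\delta_0 .
\]
\end{definition}

\begin{proposition}[Laplace and Gaussian mechanisms \cite{DMNS06,BW18}]\label{prop:noise}
$\Lap(0,1/\eps)$ is $(\eps,0)$-private for $\ell_1$, and $\cN(0,\sigma^2)$ is $(\eps,\delta_{\mathrm G}(\eps,\sigma))$-private for $\ell_2$.
\end{proposition}

These two standard facts, which~\cite{Gopi21} quotes without proof, are the only outside results we use. Appendix~\ref{app:noise} proves them for completeness.

\section{Contractivity implies DP}

Let $D_1$ be $D_2$ with one user added. Run Algorithm~\ref{alg:meta} on both databases with the same hash, the same sets $W_i'$ and the same noise variables $Z_u$. Inequality~\eqref{eq:test} is preserved under averaging, so we fix the hash and the sets $W_i'$, and only the noise stays random. Let $H_1,H_2$ be the final histograms, $S_1,S_2$ the outputs, and $W$ the set kept by the added user.

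\begin{proof}[Proof of Theorem~\ref{thm:main}(a), as in \cite{Gopi21}]
The two runs have the same histogram $H$ just before the added user's turn. That turn produces the pair $(\phi(H,W),H)$, which is in $\cI$ by~(2). Each later user keeps the pair in $\cI$ by~(1). Hence $\ellnorm{H_1-H_2}{p}\le1$.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose that the histogram has $\ell_p$-sensitivity at most $1$, that the noise is $(\eps,\delta_0)$-private for $\ell_p$, and that a noise sample $Z$ satisfies
\begin{equation}\label{eq:threshold}
\Pr[Z\le\rho-h_p(t)]^t\ge1-\delta_1\qquad\text{for }1\le t\le\Delta_0,
\end{equation}
where $\delta_0,\delta_1\in[0,1]$. Then Algorithm~\ref{alg:meta} is $(\eps,\delta_0+\delta_1)$-DP.
\end{lemma}

\begin{proof}
Let $K$ be the set of items kept by the users of $D_2$. Put $T=W\setminus K$ and $t=|T|\le\Delta_0$. Since $H_2$ vanishes on $T$, we have $\sum_{u\in T}|H_1[u]|^p\le1$. If $\phi$ is symmetric, these $t$ weights are equal, because they start at $0$ and only the added user changes them. In either case $H_1[u]\le h_p(t)$ for all $u\in T$.

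Let $E$ be the event that $H_1[u]+Z_u\le\rho$ for all $u\in T$. By~\eqref{eq:threshold}, $\Pr[E]\ge1-\delta_1$ (trivially so if $T$ is empty). On $E$, each output $S_i$ equals
\[
R_i=\{u\in K: H_i[u]+Z_u>\rho\},
\]
and $R_i$ is independent of $E$ because $K$ and $T$ are disjoint. So for $\{i,j\}=\{1,2\}$ and every $\cS$,
\begin{align*}
\Pr[S_i\notin\cS]+e^\eps\Pr[S_j\in\cS]
&\ \ge\ \Pr[E]\,\big(\Pr[R_i\notin\cS]+e^\eps\Pr[R_j\in\cS]\big)\\
&\ \ge\ (1-\delta_1)(1-\delta_0)\ \ge\ 1-\delta_0-\delta_1 .
\end{align*}
The second step is Definition~\ref{def:mask} with $x=H_i|_K$, $y=H_j|_K$ and $B=\{z\in\R^K:\{u:z_u>\rho\}\in\cS\}$. This is~\eqref{eq:test} for both orders of the two databases.
\end{proof}

\section{Policy Laplace algorithm}

\subsection{Privacy analysis of \textsc{Policy Laplace}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The noise density $\frac\eps2e^{-\eps|z|}$ is at most $\frac\eps2e^{-\eps z}$, so
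\[
\Pr[Z>\rho-h_1(t)]\le\tfrac12e^{-\eps(\rho-h_1(t))}\le1-(1-\delta)^{1/t}
\]
by the choice of $\rho$. Apply Proposition~\ref{prop:noise} and Lemma~\ref{lem:key} with $\delta_0=0$ and $\delta_1=\delta$.
\end{proof}

\subsection{The $\ell_1$-descent update policy}\label{sec:l1}

In this policy the user raises those items of $W$ that are below $\Gamma$ by a common amount, stopping each one at $\Gamma$, as far as a total budget of $1$ allows. Raising by $\lambda\in[0,\infty]$ costs
\[
c_H(\lambda)=\sum_{u\in W}\min\{\lambda,(\Gamma-H[u])_+\}.
\]
This function is continuous and nondecreasing, and $c_H(0)=0$. Let $\lambda_H$ be the largest $\lambda\in[0,\infty]$ with $c_H(\lambda)\le1$. The policy is\footnote{This is the policy described in the text of \cite[Section~4.2]{Gopi21} and analyzed in Lemma~4.1 there. When the budget suffices to raise all of $W$ to $\Gamma$, it does so. The corresponding line of the pseudocode has a misprint that leaves the weights unchanged.}
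\begin{equation}\label{eq:l1}
\phi(H,W)[u]=\min\big\{H[u]+\lambda_H,\ \max\{H[u],\Gamma\}\big\}\qquad(u\in W).
\end{equation}
By continuity, the total weight it adds is $m_H=c_H(\lambda_H)=\min\{1,c_H(\infty)\}$.

\begin{proof}[Proof of Theorem~\ref{thm:policies} for $\ell_1$-descent]
Symmetry is immediate from~\eqref{eq:l1}. As in~\cite{Gopi21}, let $\cI$ consist of the pairs with $H_1\ge H_2$ and $\ellnorm{H_1-H_2}{1}\le1$. Property~(2) holds because $\phi(H,W)\ge H$ and $m_H\le1$.

For property~(1), note that $H_1\ge H_2$ implies $c_{H_1}\le c_{H_2}$. Hence $\lambda_{H_1}\ge\lambda_{H_2}$ and $m_{H_1}\le m_{H_2}$. By~\eqref{eq:l1}, the vector $\phi(H_1,W)-\phi(H_2,W)$ is then nonnegative. Its $\ell_1$-norm is therefore its sum, which is $\ellnorm{H_1-H_2}{1}+m_{H_1}-m_{H_2}\le1$.
\end{proof}

The final step, from order preservation to an $\ell_1$ bound, also appears in~\cite{Gopi21}. It is a form of the principle of Crandall and Tartar~\cite{CT80}.

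\section{Policy Gaussian algorithm}

\subsection{Privacy analysis of \textsc{Policy Gaussian}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By the choice of $\rho$,
\[
\Pr[Z\le\rho-h_2(t)]=\Phi\Big(\frac{\rho-h_2(t)}\sigma\Big)\ge(1-\delta/2)^{1/t}.
\]
Apply Proposition~\ref{prop:noise} and Lemma~\ref{lem:key} with $\delta_0=\delta_1=\delta/2$.
\end{proof}

\subsection{The $\ell_2$-descent update policy}\label{sec:l2}

For nonempty $W$, let $G=(\Gamma,\dots,\Gamma)-H|_W$ be the gap to the cutoff. The policy adds $G/\max\{\ellnorm{G}{2},1\}$ to $H|_W$. If we write $G=ra$ with $r\ge0$ and $a$ a unit vector, the new gap is $(r-1)_+\,a$.

\begin{proof}[Proof of Theorem~\ref{thm:policies} for $\ell_2$-descent]
Let $\cI$ consist of all pairs at $\ell_2$-distance at most $1$. Symmetry and property~(2) are immediate. For property~(1), let two histograms have gaps $ra$ and $sb$, where $r,s\ge0$ and $a,b$ are unit vectors. Their squared distance on $W$ is
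\[
\ellnorm{ra-sb}{2}^2=(r-s)^2+rs\,\ellnorm{a-b}{2}^2,
\]
since both sides equal $r^2+s^2-2rs\langle a,b\rangle$. Replacing $r,s$ by $(r-1)_+,(s-1)_+$ increases neither $|r-s|$ nor $rs$. Nothing changes outside $W$, so the distance does not increase.
\end{proof}

The map $ra\mapsto(r-1)_+\,a$ is the proximal map of the Euclidean norm, so its nonexpansiveness is also a special case of a classical theorem of Moreau~\cite{Moreau65}. The elementary identity above avoids that theory.

\section{Conclusions and open problems}

The privacy of \textsc{Policy Laplace} and \textsc{Policy Gaussian} follows from an induction over the users, the inequality in Lemma~\ref{lem:key}, and one monotonicity observation for each descent policy. The \textsc{Weighted Laplace} and \textsc{Weighted Gaussian} baselines of~\cite{Gopi21} are covered as well. They add $|W|^{-1/p}$ to each item of $W$, which is a symmetric translation of $\ell_p$-length $1$ and hence is $\ell_p$-contractive.

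The policy that did best in the experiments of~\cite{Gopi21} is the one that turned out not to be contractive. We do not know whether some $\ell_2$-contractive policy matches its utility.

\appendix

\section{Laplace and Gaussian mechanisms (Proof of Proposition~\ref{prop:noise})}\label{app:noise}

The argument is standard. Let $f_x$ be the density of $x+Z$. For every measurable $B$,
\[
\Pr[x+Z\notin B]+e^\eps\Pr[y+Z\in B]\ \ge\ \int\min\{f_x,\,e^\eps f_y\}.
\]
For Laplace noise, the triangle inequality gives $f_x\le e^{\eps\ellnorm{x-y}{1}}f_y\le e^\eps f_y$, so the integral is $1$.

For Gaussian noise, first append a coordinate that $B$ ignores, chosen so that $\ellnorm{x-y}{2}=1$. After a rigid motion we may take $x=0$ and $y=(1,0,\dots,0)$. Then $f_x(z)\le e^\eps f_y(z)$ exactly when $z_1\ge\tau$, where $\tau=\frac12-\eps\sigma^2$. The integral is therefore
\[
1-\Phi\Big(\frac\tau\sigma\Big)+e^\eps\,\Phi\Big(\frac{\tau-1}\sigma\Big)=1-\delta_{\mathrm G}(\eps,\sigma).
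\]

\section{Scope of the theorems}\label{app:scope}

Nothing in this appendix is used in the proofs. It explains the choice of candidates in Algorithm~\ref{alg:meta} and the absence of the third policy from Theorem~\ref{thm:policies}.

\subsection{The set of candidates}

The pseudocode of~\cite{Gopi21} takes the candidates from $\cup_iW_i$, while the proofs take them from the support of $H$. We read the support as the set $\cup_iW_i'$ of stored entries. For the two descent policies with $\Gamma>0$, and for the weighted baselines, this is exactly the set of items of nonzero weight. The general theorem is false under the other two readings.

Suppose first that all of $\cup_iW_i$ are candidates. A single user with $N$ items has at least $N-\Delta_0$ items of weight $0$, each released independently with probability $\Pr[Z>\rho]>0$. As $N\to\infty$, the output is nonempty with probability tending to $1$. On the empty database it is always empty, so privacy fails for every $\delta<1$.

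Suppose next that the candidates are the items of nonzero weight, and let $\Delta_0=2$. Consider the policy that adds $1$ on a singleton and, on a pair with weights $x\ge y$, moves $\min\{x-y,1\}/2$ from the heavier item to the lighter. On other sets it does nothing. It is symmetric and moves $H$ by at most $1$. On a pair, it replaces the difference of two histograms by a convex combination of that difference and its coordinate swap. It is therefore $\ell_p$-contractive for $p=1,2$. The users $\{0,1\},\dots,\{0,N\}$ leave $H=0$, so nothing is released. If a user $\{0\}$ is added, every later user's own item gets positive weight. Since the order is random, the output is again nonempty with probability tending to $1$.

\subsection{$\ell_1$-descent with an $\ell_2$ budget}

When the gap $G$ has $\ell_2$-norm above $1$, this policy (Algorithm~8 of~\cite{Gopi21}) adds $\min\{\lambda,G[u]\}$ to each $u\in W$, with $\lambda$ chosen so that the update has $\ell_2$-norm $1$. Kulkarni~\cite{Kulkarni26} found a three-item example with sensitivity about $1.032$. The following example shows the same failure of contractivity and can be checked by hand.

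Let $5\le d\le\Delta_0$, $c=1/\sqrt2$ and $\eta=1/\sqrt d$. Start from a histogram in which items $a_1,\dots,a_d$ have gap $c$ and item $b$ has gap $d+1$. An added user holding $\{a_1,\dots,a_d\}$ raises each $a_i$ by $\eta$. Users $\{a_1,b\},\dots,\{a_d,b\}$ come next. Without the added user, each of them raises $b$ by $c$. With the added user, each raises $b$ by
\[
\sqrt{1-(c-\eta)^2}\ \ge\ c+\eta/2,
\]
where the inequality follows by squaring and using $\eta\le1/2$. The final weights of $b$ thus differ by at least $\sqrt d/2>1$, so no set $\cI$ satisfies Definition~\ref{def:contractive}.

\end{document}
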